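\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T_q}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{The exact uniform risk of regression estimation in $q$-calculus
and a sharp discrete Kolmogorov inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We find the exact asymptotic minimax risk, in the uniform norm, for a regression
function with bounded $s$-th $q$-derivative and a $q$-distributed covariate, as
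$n\to\infty$ and $q\to1$. For every $s\geqslant2$, the classical constant is replaced
by a strictly larger one when $q$ tends to $1$ slowly enough. We compute the new constant
in closed form for all $s$, by finding the best bound for the supremum of a sequence in
terms of its $\ell^2$ norm and the supremum of its $s$-th difference.

\begin{center}\textbf{R\'esum\'e}\end{center}
Nous d\'eterminons le risque minimax asymptotique exact, en norme uniforme, pour une
r\'egression dont la $q$-d\'eriv\'ee d'ordre $s$ est born\'ee. Pour $s\geqslant2$, si $q$
tend assez lentement vers $1$, la constante classique est remplac\'ee par une constante
strictement plus grande. Nous la calculons pour tout $s$ gr\^ace \`a une in\'egalit\'e
de Kolmogorov discr\`ete optimale.

\bigskip
\textbf{Keywords:} $q$-calculus, regression estimation, exact minimax constant,
inequalities for differences.

\textbf{2020 Mathematics Subject Classification:} 62G08, 62C20, 05A30, 26D15.

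\section{Introduction}

A formula of $q$-calculus is expected to give back its classical counterpart as $q\to1$.
Nkou and Melong \cite{NM} start from this principle in their study of kernel regression
with a $q$-distributed covariate. They measure smoothness by $q$-derivatives and propose
uniform rates of convergence involving a $q$-logarithm of the sample size. This leads to
the following question. \emph{What is the smallest possible uniform error in this model,
and does it become the classical one as $q\to1$?}

The classical theory is very precise. Put $\alpha=s/(2s+1)$. For smoothness $s$, the
optimal uniform rate is $(\ln n/n)^\alpha$ \cite{Stone}. The exact constant was found by
Korostelev \cite{Kor} for $s\leqslant1$ and by Donoho \cite{Don} for $s>1$. Bertin
\cite{Ber} and Ga\"iffas \cite{Gai} treated random designs with a positive Lebesgue
density. For an integer $s$, these results involve
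\begin{equation}\label{As}
A_s=\sup\{G(0):\ \|G\|_{L^2(\R)}\leqslant1,\ \|G^{(s)}\|_\infty\leqslant1\}.
\end{equation}
To our knowledge, the only integers for which $A_s$ is known explicitly are $s=1$ and
$s=2$, the latter through the control problem of Fuller \cite{Ful}; see
\cite[Appendix A]{Gai}.

A $q$-distribution is carried by a geometric lattice, so these results do not apply to it.
We determine the exact risk for every speed of convergence of $q$ to $1$. The answer is
the classical one if $1-q$ is negligible compared with the optimal bandwidth. If $1-q$
is much larger than the bandwidth, the logarithmic factor becomes $\ln\frac1{1-q}$, the
minimum of the design density is replaced by its value at the origin, and $A_s$ is replaced
by the best constant $C_s$ in
\begin{equation}\label{main}
\|g\|_\infty\leqslant C_s\,\|g\|_2^{2\alpha}\,\|\Delta^sg\|_\infty^{1-2\alpha},
\qquad g\in\ell^2(\Z).
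\end{equation}
We compute $C_s$ and an extremal sequence for every $s\geqslant2$. We also show that
$C_s>A_s$ and that $C_s/A_s\to\sqrt{\pi/2}$. Thus the $q$-problem has an explicit
solution at orders where none is known for the classical problem.

The closest work on (\ref{main}) that we know is that of Ilyin, Laptev and Zelik \cite{ILZ}.
They treat the Hilbert space case, with $\|\Delta^sg\|_2$ in place of
$\|\Delta^sg\|_\infty$, by means of Green's functions. They find there that the discrete
constant exceeds the continuous one from order two on. Our proof uses instead the least
squares moving averages known as Savitzky--Golay filters \cite{SG}, and a formula of
Rodrigues type modelled on that of the discrete Chebyshev polynomials. These polynomials
also occur in the sharp discrete Sobolev inequality of Hindov, Nitzan, Olsen and Rydhe
\cite{HNOR}. On the statistical side, the reduction to optimal recovery and the lower bound
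by independent signs are ideas of \cite{Kor,Don}. The use of a grid, with less smoothing
near the boundary, follows \cite{Gai}.

Section 2 collects the facts of $q$-calculus that we need, and Section 3 describes the model
and the constants. The assumptions and the statements are in Section 4, and the proofs are in
Section 5.

\section{Preliminaries}

Let $0<q<1$ and $\delta=1-q$. We write $[y]_q=(1-q^y)/(1-q)$ and
$[s]_q!=[1]_q\cdots[s]_q$. Put $\T=\{\pm q^k:k\geqslant0\}$. The Jackson integral and the
$q$-derivative are
$$
\int_{-1}^1g(x)\,d_qx=\delta\sum_{x\in\T}|x|\,g(x),\qquad
D_qg(x)=\frac{g(qx)-g(x)}{qx-x}.
$$
By induction, $D_q^s$ is a multiple of a divided difference:
$$
D_q^sg(x)=[s]_q!\;g[x,qx,\dots,q^sx].
$$
We recall the refinement formula (see \cite{dB}): a divided difference of order $s$ at distinct
points of a finite increasing sequence is a convex combination of divided differences of
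order $s$ at consecutive points. Hence every divided difference of order $s$ on one half of
$\T$ is bounded by $\|D_q^sg\|_\infty/[s]_q!$. Let $x,x_1,\dots,x_s\in\T$ have the same
sign, and let $l_j$ be the Lagrange polynomials of the distinct nodes $x_j$. Then
\begin{equation}\label{interp}
\Big|g(x)-\sum_{j=1}^sl_j(x)g(x_j)\Big|\leqslant
\frac{\|D_q^sg\|_\infty}{[s]_q!}\prod_{j=1}^s|x-x_j|.
\end{equation}
Interpolation at a given point and at $s-1$ further, well separated points also gives the
following fact.
\begin{itemize}
\item[(L)] Let $S$ be a subset of a bounded interval $I$ that meets every subinterval of
length $|I|/(4s)$. If a function on $S$ and its divided differences of order $s$ are
bounded by $K$, then it is Lipschitz, with a constant depending only on $K$, $s$ and $|I|$.
\end{itemize}

For a real sequence on $\Z$ we put $\Delta g(k)=g(k+1)-g(k)$ and
$\mathcal Lg(k)=2g(k)-g(k+1)-g(k-1)$. The indicator of $\{0\}$ is $\mathbf 1_0$.
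The letters $c$ and $C$, without index, denote positive constants that do not depend on $n$
or $q$.

\section{The $q$-regression model and its constants}

Let $f$ be a probability density on $[-1,1]$. The covariate $X$ has $q$-density
proportional to $f$, that is,
$$
p(x):=\p(X=x)=\frac{\delta|x|f(x)}{\int_{-1}^1f(u)\,d_qu},\qquad x\in\T.
$$
The scalar product and the norm of $L^2(p)$ are written $\langle\cdot,\cdot\rangle_X$ and
$\|\cdot\|_X$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$Y=r(X)+\sigma\xi$. For an integer $s\geqslant1$ we define
$$
\Sigma_q=\{r:\T\to\R:\ \|r\|_\infty\leqslant Q,\ \|D_q^sr\|_\infty\leqslant L\},\qquad
\mathcal R_{n,q}=\inf_{\widehat r}\sup_{r\in\Sigma_q}\E\sup_{x\in\T}|\widehat r(x)-r(x)|,
$$
where the infimum is over all estimators.

\begin{Remark}
The Jackson integral is not translation invariant. Fix $q$, a nonnegative kernel $K_q$ with
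$K_q(0)>0$, and bandwidths $h_n\to0$. At $x\in\T$, the kernel density estimator is at least
$K_q(0)\,\#\{i:X_i=x\}/(nh_n)$, which tends to infinity almost surely. So the consistency of
this estimator, stated in \cite{NM} for fixed $q$, does not hold in the model above. We take
the setting from \cite{NM} but use none of its theorems.
\end{Remark}

The analogue of (\ref{As}) on a grid of step $t>0$ is
$$
\omega_s(t)=\sup\{g(0):\ t\|g\|_2^2\leqslant1,\ \|\Delta^sg\|_\infty\leqslant t^s\}.
$$
We set $\omega_s(0)=A_s$, $\omega_s(\infty)=0$ and
$$
\Phi(x,t)=f(x)^{-\alpha}\,\omega_s\big(f(x)^{1-2\alpha}t\big).
$$
By scaling, $\Phi(x,t)$ is the value of the same problem with first constraint
$f(x)t\|g\|_2^2\leqslant1$, or $f(x)\|G\|_2^2\leqslant1$ if $t=0$.

These suprema do not change if we require compact support and strict inequalities. Indeed,
the intermediate differences or derivatives of an admissible element are bounded. By
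Leibniz's rule, multiplication by a smooth cutoff at scale $K$ therefore increases the
supremum of the $s$-th one by $O(1/K)$, and we then multiply by a constant slightly smaller
than $1$. Sampling a compactly supported $G$ shows in particular that
\begin{equation}\label{sample}
\liminf_{t\to0}\omega_s(t)\geqslant A_s.
\end{equation}

For $s\geqslant2$, put
$$
m=\lceil s/2\rceil,\qquad B_s=\binom sm,\qquad
\kappa=\binom{2m}m^2\Big/\binom{4m}{2m},\qquad
z=\frac{s+\sqrt{s^2-(2s+1)(1-\kappa)/\kappa}}{2s+1}.
$$
We shall see that $1/2\leqslant z<1$. The constant of this paper is
\begin{equation}\label{Cs}
C_s=\frac{1-\kappa+\kappa z}{(1-\kappa+\kappa z^2)^{\alpha}\,(B_sz)^{1-2\alpha}}.
\end{equation}
For $s=1$ we put $C_1=A_1=(3/2)^{1/3}$.

\section{Assumptions and results}

\subsection{Assumptions}

The logarithmic factor and the bandwidth are
$$
\ell=\ln\big[n^{1/(2s+1)}\big]_q,\qquad
h=\Big(\frac{2\sigma^2\ell}{L^2n}\Big)^{1/(2s+1)}.
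$$

\begin{Assumption}\label{H1}
The density $f$ is fixed, continuous and positive on $[-1,1]$.
\end{Assumption}
\begin{Assumption}\label{H2}
The noise $\xi$ is standard normal and independent of $X$. The positive numbers $\sigma$,
$L$ and $Q$ are fixed.
\end{Assumption}
\begin{Assumption}\label{H3}
As $n\to\infty$, we have $q=q_n\to1$ and $(1-q)/h\to\tau\in[0,\infty]$.
\end{Assumption}

\begin{Remark}
Every sequence $q_n\to1$ satisfies Assumption \ref{H3} along subsequences. Since $[y]_q$ is of
order $\min(y,1/\delta)$ for $y\geqslant1$, we have $\ell\to\infty$, $\ell^2h\to0$ and
\begin{equation}\label{count}
c\,e^\ell/\ell\leqslant\min(1/h,1/\delta)\leqslant Ce^\ell.
\end{equation}
\end{Remark}

\subsection{Main results}

The first theorem gives the risk.

\begin{Theorem}\label{T1}
Under Assumptions \ref{H1}, \ref{H2} and \ref{H3}, for every integer $s\geqslant1$,
$$
\mathcal R_{n,q}\sim\Gamma(\tau)\,L^{1-2\alpha}
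\left(\frac{2\sigma^2\ln[n^{1/(2s+1)}]_q}{n}\right)^{\alpha},
$$
where
$$
\Gamma(\tau)=
\begin{cases}
A_s\,(\min f)^{-\alpha}&\text{if }\tau=0,\\
\sup_{|x|\leqslant1}\Phi(x,\tau|x|)&\text{if }0<\tau<\infty,\\
C_s\,f(0)^{-\alpha}&\text{if }\tau=\infty.
\end{cases}
$$
\end{Theorem}

The explicit value in the last case comes from the second theorem.

\begin{Theorem}\label{T2}
Let $s\geqslant2$. Inequality (\ref{main}) holds with the constant (\ref{Cs}), and it is an
equality for the finitely supported sequence
$$
g^*(k)=\mathbf 1_0(k)-(1-z)\frac{\binom{2m}m}{\binom{4m}{2m}}\,(-1)^k\binom{2m}{m+k}.
$$
Moreover $C_s>A_s$. As $s\to\infty$, $C_s\to1/\sqrt2$ and $A_s\to1/\sqrt\pi$.
\end{Theorem}

For example, $C_2\approx0.884$, $C_3\approx0.867$ and $C_4\approx0.826$, while Fuller's
solution gives $A_2\approx0.844$. For $s=2$ the extremal sequence is proportional to
$(a,1,a)$ with $a=(4-\sqrt6)/10$.

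If $\tau<\infty$, then $\ell\sim(\ln n)/(2s+1)$. The case $\tau=0$ of Theorem \ref{T1} is thus
the classical formula. The next statement shows two ways in which that formula fails although
$q\to1$.

\begin{Corollary}\label{Cor}
Let $s\geqslant2$, and let Assumptions \ref{H1} and \ref{H2} hold.
\begin{enumerate}
\item If $f=1/2$ and $\tau^{2s+1}\geqslant2B_s^2z^2/(1-\kappa+\kappa z^2)$, then
$\Gamma(\tau)/\Gamma(0)=C_s/A_s>1$.
\item If $n$ tends to infinity first, then
$$
\lim_{q\to1}\limsup_{n\to\infty}\left|
\frac{n^\alpha\,\mathcal R_{n,q}}{L^{1-2\alpha}\big(2\sigma^2\ln\frac1{1-q}\big)^\alpha}
-\frac{C_s}{f(0)^\alpha}\right|=0.
$$
In particular, for each fixed $q$ close enough to $1$, the optimal uniform rate is
$n^{-\alpha}$, with no logarithm of $n$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
These results concern the $q$-smoothness class $\Sigma_q$. It contains the restrictions to
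$\T$ of the functions with $|r|\leqslant Q$ and $|r^{(s)}|\leqslant L$, and for that subclass
we claim only the upper bound. Our estimator uses $s$, $L$, $Q$, $\sigma$ and $f$.
\end{Remark}

\subsection{Auxiliary results}

The first three results lead to Theorem \ref{T2}. Let $s\geqslant2$. For $N\geqslant m$,
define
$$
P(y)=\frac1{(2m-1)!}\prod_{|j|<m}(y+j),\qquad
R_N(k)=P(N+k)P(N-k)\mathbf 1_{\{|k|\leqslant N\}},\qquad u_N=\mathcal L^mR_N.
$$
Let $\widetilde u_N=u_N(0)u_N/\|u_N\|_2^2$ be the projection of $\mathbf 1_0$ on the line
spanned by $u_N$. Put $\kappa_N=\|\widetilde u_N\|_2^2$ and $S_N=\binom{2N+2m-1}{4m-1}$.

\begin{Lemma}\label{Lorth}
The sequences $u_N$ are orthogonal, and
$$
\kappa_N=\kappa\,\frac{mP(N)^2}{NS_N},\qquad\sum_{N\geqslant m}\kappa_N=1,\qquad
|\langle\widetilde u_N,g\rangle|\leqslant\kappa_N\lambda_N\frac{\|\Delta^sg\|_\infty}{B_s},
$$
where $\lambda_N=NS_N/(mP(N))$ if $s$ is even, and $\lambda_N=NP(N)/m$ if $s$ is odd.
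\end{Lemma}

Note that $\kappa_m=\kappa$ and $\lambda_m=1$. For $N\geqslant m-1$, put
$$
v_N=1-\sum_{j=m}^N\kappa_j,\qquad b_N=\sum_{j=m}^N\kappa_j\lambda_j.
$$
These are the variance and a bias bound for the Savitzky--Golay filter of length $2N+1$.

\begin{Lemma}\label{Lvar}
Let $d=2m-1$, $\mu=d/2$ and $\rho_N=\big(\frac{N+\mu}{N-\mu}\big)^{1/d}$. Then
$v_{N-1}\geqslant\rho_Nv_N$ for all $N\geqslant m+1$.
\end{Lemma}

We join consecutive filters by segments. For $N\geqslant m$ and $0\leqslant\theta\leqslant1$,
let
\begin{equation}\label{path}
\begin{gathered}
w=\mathbf 1_0-\sum_{j=m}^{N-1}\widetilde u_j-\theta\widetilde u_N,\qquad
v=\|w\|_2^2=v_{N-1}-\theta(2-\theta)\kappa_N,\\
b=b_{N-1}+\theta\kappa_N\lambda_N,\qquad W(N,\theta)=s\,b\,v^s.
\end{gathered}
\end{equation}
The key point is that $W$ is largest on the first segment.

\begin{Proposition}\label{Pmax}
We have $1/2\leqslant z<1$ and
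$$
\sup_{N>m,\ 0\leqslant\theta\leqslant1}W(N,\theta)<
\max_{0\leqslant\theta\leqslant1}W(m,\theta)=W(m,1-z).
$$
\end{Proposition}

The last two results lead to Theorem \ref{T1}, and hold for all $s\geqslant1$ under its
assumptions. For $x\in\T$ and $\varepsilon>0$, let
$$
\mathcal G(\varepsilon)=\{g:\T\to\R:\ \|g\|_X\leqslant\varepsilon,\
\|D_q^sg\|_\infty\leqslant1\},\qquad
\Omega(x,\varepsilon)=\sup_{g\in\mathcal G(\varepsilon)}g(x).
$$

\begin{Lemma}\label{Lker}
For $q$ close to $1$ and $\varepsilon$ small, every $g\in\mathcal G(\varepsilon)$ satisfies
$\|g\|_\infty\leqslant C\varepsilon^{2\alpha}$. For each $x\in\T$ there are
$g_x\in\mathcal G(\varepsilon)$ and $\gamma_x\in[0,\Omega(x,\varepsilon)]$ such that
$$
\big|r(x)-\gamma_x\varepsilon^{-2}\langle g_x,r\rangle_X\big|
\leqslant L\big(\Omega(x,\varepsilon)-\gamma_x\big)\qquad\text{for all }r\in\Sigma_q.
$$
\end{Lemma}

Let $t(x)=\delta|x|/h$. This is the gap of the lattice at $x$, measured in bandwidths.

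\begin{Lemma}\label{Lloc}
Let $x_n\in\T$ be at distance at least $\ell h$ from $\{-1,0,1\}$. Suppose that $x_n\to x_0$
and $t(x_n)\to t\in[0,\infty]$. Then
$$
\limsup_{n\to\infty}h^{-s}\Omega(x_n,h^{s+1/2})\leqslant\Phi(x_0,t).
$$
If $t<\infty$ and $\eta>0$, there is $K=K(x_0,t,\eta)$ such that, for large $n$, some
$g\in\mathcal G(h^{s+1/2})$ supported in $[x_n-Kh,x_n+Kh]$ satisfies
$g(x_n)\geqslant(1-\eta)h^s\Phi(x_0,t)$.
\end{Lemma}

\section{Proofs}

\subsection{Proof of Lemma \ref{Lorth}}

The polynomial $P$ is odd, vanishes at the integers of $(-m,m)$, and satisfies $P(m)=1$. So
$R_N$ is supported in $|k|\leqslant N-m$. For $|k|\leqslant N+m-1$ it agrees with the
polynomial $\overline R_N(k)=P(N+k)P(N-k)$, of degree $4m-2$. Consequently $u_N$ is supported
in $|k|\leqslant N$, and for $|k|\leqslant N-1$ it agrees with an even polynomial of degree at
most $2m-2$. It is also orthogonal to all polynomials of degree less than $2m$. Hence
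$\langle u_{N'},u_N\rangle=0$ for $N'<N$.

The sequence $R_N-\overline R_N$ vanishes for $|k|<N+m$ and equals $P(2N+m)$ at
$k=\pm(N+m)$. Since $\mathcal L^{2m}\overline R_N=0$,
$$
\|u_N\|_2^2=\langle R_N,\mathcal L^{2m}(R_N-\overline R_N)\rangle
=2P(2N-m)P(2N+m)=\frac mN\binom{4m}{2m}S_N.
$$
Next, $\overline R_N(k)$ has total degree $4m-2$ in $(N,k)$. So
$u_N(0)=\mathcal L^m\overline R_N(0)$ is a polynomial in $N$ of degree at most $2m-2$. It
vanishes at $N=\pm1,\dots,\pm(m-1)$, because then one of $N\pm k$ lies in $(-m,m)$ whenever
$|k|\leqslant m$. At $N=m$ it equals $\binom{2m}m$, because $R_m=\mathbf 1_0$. Therefore
$$
u_N(0)=\binom{2m}m\frac{mP(N)}N,
$$
and the formula for $\kappa_N$ follows.

By a dimension count, $u_m,\dots,u_N$ span the even sequences on $[-N,N]$ that are orthogonal
to the even polynomials of degree at most $2m-2$. So
$\mathbf 1_0-\sum_{j\leqslant N}\widetilde u_j$ agrees on $[-N,N]$ with such a polynomial. Its
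limit in $\ell^2(\Z)$ is then a polynomial, hence zero. This gives $\sum\kappa_N=1$.

Finally,
$\langle\widetilde u_N,g\rangle=\kappa_N\langle R_N,\mathcal L^mg\rangle/u_N(0)$. On its
support, $R_N(k)$ is a positive multiple of $\prod_{|j|<m}((N+j)^2-k^2)$. So $R_N$ is
nonnegative and decreases with $|k|$. Its sum is $S_N$ by Vandermonde's identity. For $s=2m$
we obtain $|\langle R_N,\mathcal L^mg\rangle|\leqslant S_N\|\Delta^sg\|_\infty$. For $s=2m-1$,
one summation by parts replaces $S_N$ by $\|\Delta R_N\|_1=2P(N)^2$, and we have
$\binom{2m}m=2B_s$. In both cases this is the stated bound. $\Box$

\medskip
We record the ratios
\begin{equation}\label{ratios}
\begin{gathered}
\frac{P(N+1)}{P(N)}=\frac{N+m}{N-m+1},\qquad
\frac{S_{N+1}}{S_N}=\frac{N+m}{N-m+1}\cdot\frac{N+1+\mu}{N-\mu},\\
\frac{\kappa_{N+1}}{\kappa_N}=\frac N{N+1}\cdot\frac{N+m}{N-m+1}\cdot\frac{N-\mu}{N+1+\mu}.
\end{gathered}
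\end{equation}

\subsection{Proof of Lemma \ref{Lvar}}

If $m=1$, then $v_N=1/(2N+1)$ and equality holds. Let $m\geqslant2$. It is enough to prove
that, for $N\geqslant m+1$,
\begin{equation}\label{super}
\frac{\kappa_N}{\rho_N-1}\geqslant\frac{\kappa_{N+1}}{1-1/\rho_{N+1}}
=\kappa_{N+1}+\frac{\kappa_{N+1}}{\rho_{N+1}-1}.
\end{equation}
Indeed, iteration then gives $\kappa_N/(\rho_N-1)\geqslant\sum_{j>N}\kappa_j=v_N$, and
$v_{N-1}=v_N+\kappa_N$.

Put $\varphi(y)=\artanh(\mu/y)$, $\varphi_0=\varphi(N)$, $\varphi_1=\varphi(N+1)$,
$x=N+1/2$ and $\chi(u)=\ln(\sinh u/u)$. We have $y\pm\mu=\mu e^{\pm\varphi}/\sinh\varphi$ and
$\rho_N=e^{2\varphi_0/d}$. By (\ref{ratios}), the logarithm of the quotient of the two sides
of (\ref{super}) is
\begin{align*}
D={}&\ln\frac{N+1}N+\big(\chi(\varphi_0)-\chi(\varphi_1)\big)
-\big(\chi(\varphi_0/d)-\chi(\varphi_1/d)\big)\\
&+\Big(1-\frac1d\Big)(\varphi_0+\varphi_1)-2\varphi(x).
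\end{align*}
The derivatives of $\varphi$ are
$$
\varphi'=-\frac{\sinh^2\varphi}\mu,\qquad
\varphi''=\frac{2\sinh^3\varphi\cosh\varphi}{\mu^2}=\int_{-\mu}^\mu\frac{du}{(y+u)^3}.
$$
From $\chi'(u)=\coth u-1/u\leqslant u/3$ and $\sinh u\cosh u\geqslant u$, we get
$$
-\frac{\partial}{\partial y}\chi(\varphi)
=\frac{\varphi-\tanh\varphi}\mu\cdot\frac{\sinh\varphi\cosh\varphi}\varphi
\geqslant\frac\varphi\mu-\frac1y,\qquad
-\frac{\partial}{\partial y}\chi(\varphi/d)\leqslant
\frac{\varphi\sinh^2\varphi}{3d^2\mu}\leqslant\frac{\varphi''}{12d}.
$$
We integrate over $[N,N+1]$. Both $\varphi$ and $\varphi''$ are convex and decreasing, so
$$
D\geqslant\Big(1-\frac1d\Big)\big(\varphi_0+\varphi_1-2\varphi(x)\big)-\frac{\varphi''(N)}{12d}
\geqslant\frac{3(d-1)\varphi''(x)-\varphi''(N)}{12d}.
$$
Since $N-\mu\geqslant3/2$, the integral formula gives
$\varphi''(N)\leqslant(4/3)^3\varphi''(x)$. As $d\geqslant3$, we conclude that $D>0$. $\Box$

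\subsection{Proof of Proposition \ref{Pmax}}

Write $W_N=W(N,1)=sb_Nv_N^s$ and $T_N=\frac23\lambda_Nv_{N-1}^{s+1}$.

\medskip
\emph{Step 1: the vertices.} We show that, for $N\geqslant m$,
\begin{equation}\label{Wstar}
W_N\leqslant W^*:=
\begin{cases}
s\kappa(1-\kappa)^s&\text{if $s$ is odd},\\
\frac34s(1-\kappa)^s&\text{if $s$ is even}.
\end{cases}
\end{equation}
Let $F_N=P(N+\frac12)/P(m+\frac12)$. Then $F_N/F_{N-1}=\rho_N^d$, so Lemma \ref{Lvar} gives
$v_N^d\leqslant(1-\kappa)^d/F_N$.

Suppose that $s=d$ is odd, so that $m\geqslant2$. By (\ref{ratios}), for $N\geqslant m$,
\begin{equation}\label{incr}
\frac{\kappa_{N+1}\lambda_{N+1}}{\kappa_N\lambda_N}
=\frac{(N+m)^2(N-m+\frac12)}{(N-m+1)^2(N+m+\frac12)}
\leqslant\frac{N+m-\frac12}{N-m+\frac32}=\frac{F_{N+1}-F_N}{F_N-F_{N-1}}.
\end{equation}
The inequality holds because $y^2/(y^2-\frac14)$ decreases for $y\geqslant1$. Also
$$
\frac{\kappa_{m+1}\lambda_{m+1}}\kappa=\frac{4m^2}{4m+1}\leqslant\frac{4m-2}3=F_{m+1}-F_m.
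$$
Summing the increments gives $b_N\leqslant\kappa F_N$, and (\ref{Wstar}) follows.

Suppose that $s=2m$. Then $\kappa_N\lambda_N=\kappa P(N)$ and $b_N=\kappa\binom{N+m}{2m}$.
Hence $W_N\leqslant s(1-\kappa)^s\kappa K_N$, where $K_N=\binom{N+m}{2m}F_N^{-s/d}$. This
sequence increases, since
$$
\ln\frac{K_N}{K_{N-1}}=2\artanh\frac mN-\frac{2m}\mu\artanh\frac\mu N\geqslant0.
$$
Its limit is $\Pi^{1+1/d}/(2m)!$, where $\Pi=\frac32\cdot\frac52\cdots(2m-\frac12)$. We have
$\Pi/(2m)!=2\cdot16^{-m}\binom{4m}{2m}$, and $\Pi^{1/d}\leqslant m+\frac12$ by the inequality
of the means. Thus
$$
\kappa K_N\leqslant\frac{2m+1}{16^m}\binom{2m}m^2
=\prod_{j=1}^m\Big(1-\frac1{4j^2}\Big)\leqslant\frac34.
$$

\emph{Step 2: $T_N$ is nonincreasing for $N\geqslant m+1$.} For either parity of $s$,
(\ref{ratios}) gives $\lambda_{N+1}/\lambda_N\leqslant(1+1/N)^{s+1-d}\rho_N^d$. This is at
most $\rho_N^{s+1}$, because $\rho_N\geqslant e^{1/N}$. The claim follows from Lemma
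\ref{Lvar}.

\medskip
\emph{Step 3: the segments.} With $y=1-\theta$, the derivative $\partial W/\partial\theta$ has
the sign of
\begin{equation}\label{quad}
(2s+1)y^2-2s\frac{b_N}{\kappa_N\lambda_N}\,y+\frac{v_N}{\kappa_N}.
\end{equation}
So at an interior maximum, $y$ is the larger root of this polynomial.

Let $N>m$. The ratio of consecutive terms $\kappa_N\lambda_N$ is at most $s$. This follows from
(\ref{incr}) for odd $s$, and from $P(N+1)/P(N)\leqslant2m$ for even $s$. Thus
$b_N/(\kappa_N\lambda_N)\geqslant1+1/s$, and the larger root is at least
$(s+1)/(2s+1)>1/2$. At an interior maximum we therefore have
$\theta(2-\theta)\geqslant3\theta/2$. Putting $\zeta=3s\theta\kappa_N/(2v_{N-1})$, we obtain
there
$$
W(N,\theta)\leqslant(W_{N-1}+\zeta T_N)e^{-\zeta}.
$$
We maximize over $\zeta$. If $W_{N-1}\leqslant a$, $T_N\leqslant T$ and $a\leqslant T$, then
\begin{equation}\label{arc}
\max_\theta W(N,\theta)\leqslant\max\big(W^*,\,Te^{a/T-1}\big).
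\end{equation}

\emph{Step 4: numerical bounds.} We have $T_{m+1}=\frac23\lambda_{m+1}(1-\kappa)^{s+1}$, where
$\lambda_{m+1}$ equals $2(m+1)$ for odd $s$ and $(m+1)(4m+1)/m$ for even $s$. For small $s$,
these rational numbers and $W^*$ satisfy the following bounds.
$$
\begin{array}{c|ccccc}
s&2&3&4&5&6\\ \hline
\kappa&2/3&18/35&18/35&100/231&100/231\\
W^*\leqslant&1/6&0.177&0.168&0.128&0.150\\
T_{m+1}\leqslant&0.247&0.223&0.244&0.178&0.219
\end{array}
$$
When $m$ increases by one, $\kappa$ is multiplied by
$\frac{2m+1}{2m+2}\cdot\frac{(4m+2)^2}{(4m+2)^2-1}$, which lies between $\sqrt{m/(m+1)}$ and
$1$. So $\kappa$ decreases and $\sqrt m\,\kappa$ increases. In particular
$\kappa\geqslant2/(3\sqrt m)$ for all $m$, and $0.76/\sqrt m\leqslant\kappa\leqslant0.39$ for
$m\geqslant4$. For such $m$, the inequality
$-\ln(1-\kappa)\geqslant\kappa+\kappa^2/2+\kappa^3/3$ gives
\begin{align*}
m(1-\kappa)^{2m}&\leqslant m\exp\big(-1.52\sqrt m-0.57-0.29/\sqrt m\big)<0.1,\\
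m(1-\kappa)^{2m+1}&\leqslant m\exp\big(-1.52\sqrt m-0.57-1.05/\sqrt m\big)<0.065,
\end{align*}
because the middle expressions decrease for $m\geqslant4$. Together with the table, this shows
that $W^*\leqslant0.17$ and $T_{m+1}\leqslant0.25$ for all $s\geqslant4$.

By Steps 1 and 2, we may apply (\ref{arc}) with $(a,T)=(0.17,0.25)$ if $s\geqslant4$, and with
$(0.177,0.223)$ if $s=3$. For $s=2$ we have $W_1=4/27$ and $T_3=14/75$. We then use
$(4/27,1/4)$ when $N=2$, and $(1/6,1/5)$ when $N\geqslant3$. The result is
\begin{equation}\label{later}
\sup_{N>m,\ \theta}W(N,\theta)\leqslant
\begin{cases}0.170&\text{if }s=2,\\0.182&\text{if }s\geqslant3.\end{cases}
\end{equation}

\emph{Step 5: the first segment.} For $\theta=1/(2s\kappa)\in(0,1)$,
$$
W(m,\theta)=\frac12\Big(1-\frac1s+\frac1{4s^2\kappa}\Big)^s.
$$
This exceeds $0.176$, $0.187$ and $0.185$ for $s=2$, $3$ and $4$ respectively. For
$s\geqslant5$ we have $\kappa<1/2$, so the expression in parentheses is at least $e^{-1/s}$,
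and $W(m,\theta)\geqslant1/(2e)>0.183$. Comparison with (\ref{later}) proves the strict
inequality of the proposition.

Since $W(m,0)=0$ and $W(m,1)=W(m+1,0)$, the maximum on the first segment is interior. It is
attained where $1-\theta$ is the larger root of (\ref{quad}) for $N=m$, and this root is $z$.
So $z$ is real and $z<1$. At $y=1/2$ the polynomial equals $1/\kappa-(2s+3)/4$. This is
negative for $s=2$, and also for $m\geqslant2$, since $2/(3\sqrt m)>4/(4m+1)$. Hence
$z\geqslant1/2$. $\Box$

\subsection{Proof of Theorem \ref{T2}}

\emph{The inequality.} Let $0\neq g\in\ell^2(\Z)$ and $M=\|\Delta^sg\|_\infty/B_s>0$. By
Lemma \ref{Lorth}, at every point of the path (\ref{path}),
\begin{equation}\label{bv}
|g(0)|\leqslant|\langle w,g\rangle|+|\langle\mathbf 1_0-w,g\rangle|
\leqslant\sqrt v\,\|g\|_2+bM.
\end{equation}
Along the path, $b$ increases continuously from $0$ and $v$ decreases continuously to $0$. So
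there is a point at which $\sqrt v\,\|g\|_2=2sbM$. At this balancing point, (\ref{bv}) becomes
\begin{equation}\label{bal}
|g(0)|^{2s+1}\leqslant\frac{(2s+1)^{2s+1}}{s(2s)^{2s}}\,W(N,\theta)\,\|g\|_2^{2s}M.
\end{equation}
By Proposition \ref{Pmax} we may replace $W(N,\theta)$ by $W(m,1-z)$. Translating $g$, we obtain
an inequality of the form (\ref{main}).

\emph{Equality.} The sequence $g^*$ is the filter $w$ at $N=m$, $\theta=1-z$. Up to signs, the
values of $\Delta^sg^*$ are $B_s(a_j-\theta a'_j)$, $j\in\Z$, where
$$
a_j=\binom sj\Big/\binom sm,\qquad a'_j=\binom{s+2m}{j+m}\Big/\binom{s+2m}{2m}.
$$
Both sequences are symmetric under $j\mapsto s-j$ and equal $1$ at $j=m$. Comparing ratios of
consecutive terms gives $0\leqslant a_j\leqslant a'_j\leqslant1$. Thus
$-\theta\leqslant a_j-\theta a'_j\leqslant1-\theta$, with equality on the right at $j=m$. As
$\theta\leqslant1/2$, we get $M=z$.

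Here $b=\kappa(1-z)$ and $\|g^*\|_2^2=v=1-\kappa+\kappa z^2$. The quadratic equation for $z$
reads $v=2sbz$, so $(m,1-z)$ is the balancing point of $g^*$. Finally
$g^*(0)=1-\kappa+\kappa z=v+bM$, so (\ref{bv}) and (\ref{bal}) are equalities. The constant we
obtained is therefore attained at $g^*$, and these values show that it equals (\ref{Cs}).

\emph{Comparison with $A_s$.} Let $G\neq0$ be compactly supported and admissible in (\ref{As}).
Put $g(k)=G(kt)$. Then $\|\Delta^sg\|_\infty\leqslant t^s$, and $t\|g\|_2^2\to\|G\|_2^2$ as
$t\to0$. So $\|g\|_2/M\to\infty$, and the balancing point has $N>m$ for small $t$. By
(\ref{bal}),
$$
\Big(\frac{A_s}{C_s}\Big)^{2s+1}\leqslant\frac{\sup_{N>m,\,\theta}W(N,\theta)}{W(m,1-z)}<1.
$$

\emph{The limits.} As $s\to\infty$, we have $\kappa\to0$ and $B_s^{1/(2s+1)}\to\sqrt2$ by
Stirling's formula. Hence $C_s\to1/\sqrt2$. The function $\pi^{-1/2}\sin x/x$ shows that
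$A_s\geqslant\pi^{-1/2}$. Conversely, fix $\eta>0$. Let $K$ have a smooth even Fourier
transform with values in $[0,1]$, equal to $1$ on $[-1-\eta,1+\eta]$ and supported in
$[-1-2\eta,1+2\eta]$. Let $\Psi_s$ have Fourier transform $(1-\widehat K(u))/(iu)^s$. This
transform tends to $0$ in $H^1(\R)$, so $\|\Psi_s\|_1\to0$. From $G=K*G+\Psi_s*G^{(s)}$ we get
$$
A_s\leqslant\|K\|_2+\|\Psi_s\|_1\leqslant\sqrt{(1+2\eta)/\pi}+o(1).\qquad\Box
$$

\medskip
We shall use the following consequence, valid for every $s\geqslant1$:
\begin{equation}\label{supomega}
\sup_{0<t<\infty}\omega_s(t)=\sup_{0\leqslant t\leqslant\infty}\omega_s(t)=C_s.
\end{equation}
For $s\geqslant2$, (\ref{main}) gives $\omega_s(t)\leqslant C_s$. A multiple of $g^*$ gives
equality at
\begin{equation}\label{ts}
t_s=\Big(\frac{B_s^2z^2}{1-\kappa+\kappa z^2}\Big)^{1/(2s+1)}.
\end{equation}
For $s=1$, an admissible sequence with $g(0)=a>0$ satisfies
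$1\geqslant t\sum_k(a-t|k|)_+^2\geqslant2a^3/3$, by the trapezoidal inequality for convex
functions. So $\omega_1(t)\leqslant A_1$, and (\ref{sample}) completes the argument.

\subsection{Proofs of Lemmas \ref{Lker} and \ref{Lloc}}

\textbf{Proof of Lemma \ref{Lker}.} Put $H=\varepsilon^{2/(2s+1)}$, and assume
$H\leqslant1/4$. Let $g\in\mathcal G(\varepsilon)$ and $x\in\T$, say $x>0$. If
$\delta x\geqslant H/(16s)$, then $|g(x)|\leqslant\varepsilon p(x)^{-1/2}\leqslant CH^s$.

Otherwise, take an interval $I\subset(0,1]$ of length $H$ with endpoint $x$. For $q$ close to
$1$, the gaps of the lattice that meet $I$ have length at most $H/(8s)$. Divide $I$ into $2s$
equal parts and keep every second one. Each part has probability at least $cH$, so it contains
a lattice point $x_j$ with $|g(x_j)|\leqslant C\varepsilon H^{-1/2}=CH^s$. By (\ref{interp}),
$|g(x)|\leqslant CH^s=C\varepsilon^{2\alpha}$.

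The second assertion is the usual duality of optimal recovery \cite{MR,Don}. The set
$\mathcal G(\varepsilon)$ is compact for pointwise convergence, so $\Omega(x,\varepsilon)$ is
attained at some $g_x$. For the norm $\max(\|g\|_X/\varepsilon,\|D_q^sg\|_\infty)$, the
functional $g\mapsto g(x)$ has norm $\Omega(x,\varepsilon)$. By the Hahn--Banach theorem,
$$
g(x)=\langle a,g\rangle_X+\Lambda(D_q^sg),\qquad
\varepsilon\|a\|_X+\|\Lambda\|=\Omega(x,\varepsilon),
$$
for some $a\in L^2(p)$ and some bounded functional $\Lambda$ on $\ell^\infty(\T)$. Put
$\gamma_x=\varepsilon\|a\|_X$. Taking $g=g_x$ forces
$\langle a,g_x\rangle_X=\varepsilon\|a\|_X$, so $a=\gamma_x\varepsilon^{-2}g_x$. Taking $g=r$
gives the result. $\Box$

\medskip
\textbf{Proof of Lemma \ref{Lloc}.} For $t=\infty$, we use
\begin{equation}\label{atom}
\Omega(x,\varepsilon)\leqslant\varepsilon\,p(x)^{-1/2}\leqslant
C\varepsilon\,(h\,t(x))^{-1/2}.
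\end{equation}
Let $t<\infty$, and rescale the lattice by $u=(y-x_n)/h$. Any bounded interval of values of
$u$ eventually corresponds to an interval within one half of $(-1,1)$. On it, uniformly, the
rescaled gaps are $t(x_n)(1+o(1))$ and $p(y)/h=f(x_0)t(x_n)(1+o(1))$.

Take $g_n\in\mathcal G(h^{s+1/2})$ and put $G_n(u)=h^{-s}g_n(x_n+hu)$. These functions are
uniformly bounded by Lemma \ref{Lker}. On such intervals their divided differences of order $s$
are bounded by $1/[s]_q!$, which tends to $1/s!$. Also
$\sum_yh^{-1}p(y)G_n(u)^2\leqslant1$.

If $t>0$, the rescaled nodes converge to $t\Z$. Along a subsequence, the values of $G_n$
converge to a sequence $g$ with $\|\Delta^sg\|_\infty\leqslant t^s$. By Fatou's lemma,
$f(x_0)t\|g\|_2^2\leqslant1$.

If $t=0$, we extend $G_n$ linearly between the nodes. By (L) and the Arzel\`a--Ascoli theorem,
a subsequence converges locally uniformly to a function $G$. All its divided differences of
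order $s$ are bounded by $1/s!$, so $\|G^{(s)}\|_\infty\leqslant1$. Riemann sums give
$f(x_0)\|G\|_2^2\leqslant1$. In both cases, every limit point of $G_n(0)$ is at most
$\Phi(x_0,t)$.

For the second assertion, choose a compactly supported element that satisfies strictly the
constraints defining $\Phi(x_0,t)$, and whose value at $0$ is at least $(1-\eta)\Phi(x_0,t)$.
If $t>0$, assign its values to consecutive rescaled nodes. If $t=0$, restrict it to these
nodes. After multiplication by $h^s$, the limits above show that the resulting function
belongs to $\mathcal G(h^{s+1/2})$ for large $n$. $\Box$

\subsection{Proof of Theorem \ref{T1}}

We have to show that $\mathcal R_{n,q}/(Lh^s)\to\Gamma(\tau)$. Note that
$\Gamma(0)=\sup_x\Phi(x,0)$. Fix $\eta\in(0,1)$.

\medskip
\emph{Step 1: a grid.} In each half of $\T$, choose a maximal subset whose points are at least
$h/\ell$ apart. Let $\mathcal N$ be the union of the two subsets. A point $x\in\mathcal N$ is
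called \emph{isolated} if $t(x)>\ell$. A point that is not isolated is an \emph{edge} point if
it is within $\ell h$ of $\{-1,0,1\}$, and is \emph{ordinary} otherwise. Put
$\varepsilon_x^2=a_xh^{2s+1}$, where $a_x=\sqrt{t(x)}$ for isolated points,
$a_x=\ell^{-1/2}$ for edge points and $a_x=1$ for ordinary points. Since $t(x)\leqslant1/h$,
we have $\max_x\varepsilon_x\to0$. We claim that
\begin{equation}\label{grid}
\max_{x\in\mathcal N}\Omega(x,\varepsilon_x)\leqslant(\Gamma(\tau)+o(1))h^s,\qquad
\mathcal S:=\sum_{x\in\mathcal N}e^{-(1+\eta)a_x\ell}\to0.
\end{equation}

At isolated points and at edge points, $\Omega(x,\varepsilon_x)=o(h^s)$ uniformly, by
(\ref{atom}) and Lemma \ref{Lker} respectively. Any sequence of ordinary points has a
subsequence to which Lemma \ref{Lloc} applies. If $\tau<\infty$, its limits satisfy
$t=\tau|x_0|$. If $\tau=\infty$, then $t=\infty$ or $x_0=0$. With (\ref{supomega}), this proves
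the first claim.

There are $O(\ell^2)$ edge points, and they contribute $O(\ell^2e^{-\sqrt\ell})$ to
$\mathcal S$. Ordinary points satisfy $|x|\leqslant\min(1,\ell h/\delta)$. By (\ref{count})
there are $O(\ell^2e^\ell)$ of them, and they contribute $O(\ell^2e^{-\eta\ell})$. Isolated
points exist only if $\delta>h$, and then $1/\delta\leqslant Ce^\ell$. Number those of one sign
by $k=0,1,\dots$, in order of increasing modulus. The $k$-th has
$a_x\geqslant\sqrt\ell\,q^{-k/2}\geqslant\sqrt\ell\,(1+k\delta/2)$. So they contribute
$O(e^{-\ell^{3/2}}/\delta)=o(1)$. This proves (\ref{grid}).

\medskip
\emph{Step 2: the estimator on the grid.} By (L), the elements of $\Sigma_q$ have a common
Lipschitz constant on each half of $\T$. Let $\widetilde r$ be the regressogram of the first
$n_0=\lceil\sqrt n\rceil$ observations, on a fixed and sufficiently fine partition of $[-1,0)$
and $(0,1]$ into intervals, with value $0$ on empty cells. The probabilities of the cells are
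bounded below. By binomial and Gaussian tail bounds, the event
$\mathcal E=\{\|\widetilde r-r\|_\infty^2\leqslant\eta\sigma^2/2\}$ has probability
$1-O(e^{-c\sqrt n})$, uniformly in $r$.

For $x\in\mathcal N$, take $g_x$ and $\gamma_x$ from Lemma \ref{Lker} with
$\varepsilon=\varepsilon_x$, and define
$$
\widehat r(x)=\frac{\gamma_x}{\varepsilon_x^2}\Big(\langle g_x,\widetilde r\rangle_X
+\frac1{n-n_0}\sum_{i>n_0}g_x(X_i)\big(Y_i-\widetilde r(X_i)\big)\Big).
$$
We argue conditionally on the first $n_0$ observations, on $\mathcal E$. The mean of
$\widehat r(x)$ is $\gamma_x\varepsilon_x^{-2}\langle g_x,r\rangle_X$. Put
$$
Z=\frac L{\sigma^2}\,g_x(X)\big(Y-\widetilde r(X)\big),\qquad
\beta_x=\frac{L^2\varepsilon_x^2}{2\sigma^2}=\frac{a_x\ell}n,\qquad
U_x=\frac{|\overline Z-\E Z|}{2\beta_x},
$$
where $\overline Z$ is the empirical mean of $Z$ over $i>n_0$. Lemma \ref{Lker} gives
$$
|\widehat r(x)-r(x)|\leqslant L\big(\Omega(x,\varepsilon_x)-\gamma_x\big)+L\gamma_xU_x
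\leqslant L\,\Omega(x,\varepsilon_x)\max(1,U_x).
$$
Since $\|g_x\|_\infty\to0$ uniformly and $\|g_x\|_X\leqslant\varepsilon_x$, for large $n$ we
have
$$
\ln\E e^{\pm(Z-\E Z)}\leqslant\tfrac12\E\big(Z^2e^{|Z|}\big)\leqslant(1+\eta)\beta_x.
$$
By Chernoff's inequality, for large $n$ and all $u\geqslant1+2\eta$,
$$
\p\big(\max_xU_x>u\big)\leqslant2\sum_xe^{-(n-n_0)\beta_x(2u-1-\eta)}
\leqslant2\sum_xe^{-ua_x\ell}\leqslant2\,\mathcal S^{u/(1+\eta)}.
$$
Integrating in $u$ and using (\ref{grid}), we obtain, uniformly in $r$,
\begin{equation}\label{upper}
\E\max_{x\in\mathcal N}|\widehat r(x)-r(x)|\leqslant(1+2\eta+o(1))\,\Gamma(\tau)Lh^s.
\end{equation}

\emph{Step 3: the other points.} Let $y\in\T\setminus\mathcal N$. By maximality, some
$x_1\in\mathcal N$ of the same sign is within $h/\ell$ of $y$. Hence $\delta|y|<h/\ell$, and
the gaps of the lattice within distance $(s+1)h$ of $y$ are $o(h)$, uniformly in $y$. Moving
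towards the middle of the half that contains $y$, we can choose $x_j\in\mathcal N$ with
$x_j=y\pm(j-1)h+o(h)$ for $2\leqslant j\leqslant s$. Define
$\widehat r(y)=\sum_jl_j(y)\widehat r(x_j)$. Then $\sum_j|l_j(y)|=1+o(1)$, and the remainder in
(\ref{interp}) is $o(h^s)$. So (\ref{upper}) holds with the supremum over $\T$.

Finally we truncate $\widehat r$ to $[-Q,Q]$. The complement of $\mathcal E$ then contributes
$O(e^{-c\sqrt n})=o(h^s)$ to the risk. Letting $\eta\to0$ proves the upper bound.

\medskip
\emph{Step 4: the lower bound.} If $\tau<\infty$, fix $x_0\in[-1,1]$ and put $t=\tau|x_0|$. Let
$I_n\subset[-1,1]$ be intervals of length $1/\ell$ that tend to $x_0$ and stay at distance at
least $1/\ell$ from $\{-1,0,1\}$. If $\tau=\infty$, put $x_0=0$, fix $t\in(0,\infty)$, and let
$I_n=[th/\delta,\,(1+1/\ell)th/\delta]$.

In both cases, Lemma \ref{Lloc} applies with the limits $(x_0,t)$ to every sequence of lattice
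points of $I_n$, and hence uniformly on $I_n$. The gaps in $I_n$ are $O(h)$, and
$|I_n|/h\geqslant ce^\ell/\ell^2$ by (\ref{count}). So we can find $J\geqslant ce^\ell/\ell^2$
points $x_j$ and functions $g_j\in\mathcal G(h^{s+1/2})$, whose supports are separated by at
least $s$ lattice points, such that $g_j(x_j)\geqslant(1-\eta)h^s\Phi(x_0,t)$. By Lemma
\ref{Lker}, $\|g_j\|_\infty=O(h^s)$. For large $n$, all the functions
$$
r_\epsilon=(1-\eta)L\sum_{j=1}^J\epsilon_jg_j,\qquad\epsilon\in\{-1,1\}^J,
$$
therefore belong to $\Sigma_q$.

Let the signs $\epsilon_j$ be independent and uniform. Given the design, the $J$ problems of
deciding $\epsilon_j$ are independent. The $j$-th has Bayes error $\psi(V_j)$, where
$$
\psi(v)=\p(\xi>\sqrt v),\qquad V_j=\frac{(1-\eta)^2L^2}{\sigma^2}\sum_{i=1}^ng_j(X_i)^2.
$$
Let $\overline V$ be the average of the $V_j$. Since $\psi$ is convex, any rule finds all the
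signs with conditional probability at most
$\prod_j(1-\psi(V_j))\leqslant\exp(-J\psi(\overline V))$.

The variable $\overline V$ is a sum of $n$ independent nonnegative terms, each $O(h^{2s})$, and
$\E\overline V\leqslant2(1-\eta)^2\ell$. By Chebyshev's inequality,
$\overline V\leqslant2(1-\eta)\ell$ with probability tending to $1$. On this event,
$J\psi(\overline V)\geqslant c\,e^{\eta\ell}\ell^{-5/2}\to\infty$.

Thus, uniformly over estimators and with probability tending to $1$, we have
$\epsilon_j\widehat r(x_j)\leqslant0$ for some $j$. Hence
$$
\liminf_{n\to\infty}\frac{\mathcal R_{n,q}}{Lh^s}\geqslant(1-\eta)^2\,\Phi(x_0,t).
$$
We let $\eta\to0$. We then take the supremum over $x_0$ if $\tau<\infty$, and over $t$, using
(\ref{supomega}), if $\tau=\infty$. $\Box$

\subsection{Proof of Corollary \ref{Cor}}

For $f=1/2$ we have
$\Gamma(\tau)=2^\alpha\sup\{\omega_s(t):0\leqslant t\leqslant2^{-1/(2s+1)}\tau\}$. The
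condition on $\tau$ says that this range contains the point $t_s$ of (\ref{ts}). This proves
the first assertion.

For fixed $q$, we have $\ell\to\ln(1/\delta)$ and $\delta/h\to\infty$ as $n\to\infty$. Suppose
that the second assertion fails. Then we can choose $q_k\to1$, and $n_k$ increasing so fast
that $\delta/h\to\infty$ and $\ell\sim\ln(1/\delta)$ along $(n_k,q_k)$, while the displayed
difference stays away from $0$. This contradicts the case $\tau=\infty$ of Theorem \ref{T1}.
$\Box$

\end{document}
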